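# Model-based Bandits without Curvature: Local Maxima of ReLU Networks at a Doubly Logarithmic Rate

Claude

*Autonomous unpublished manuscript*

## Abstract

Dong, Yang and Ma showed that a deterministic bandit whose reward is a single ReLU unit cannot be solved globally with polynomially many samples, and proposed to look for local maxima instead. Their algorithm requires a Lipschitz Hessian, which excludes ReLU networks. We determine how the sample complexity of the local problem depends on the accuracy for these networks. For any architecture with unknown real weights, an approximate local maximum at radius $\delta$ and slope $\epsilon$ can be found from $\mathrm{poly}(\text{size})\cdot(\log\log(1/\delta)+\log(1/\epsilon))$ rewards. Both terms are necessary already for four hidden units. For an arbitrary finite class $\Theta$ of Lipschitz rewards, we show that even an $\epsilon$-Clarke stationary point can be found, at the optimal dimension-free cost of order $\log|\Theta|/(\epsilon\log(1/\epsilon))$. The first result also gives local optimization of a class of deterministic policies under ReLU dynamics, with a number of episodes polynomial in the horizon.

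## 1 Introduction

Knowing that a reward belongs to a small parametric family need not make its global maximum easy to find. Dong, Yang and Ma (2021, Theorem 5.1) proved that one ReLU unit on the $d$-dimensional unit ball already forces $\Omega(\epsilon^{-(d-2)})$ samples, even without noise. They therefore changed the goal to approximate local maxima. Their algorithm ViOlin reaches one by training an online learner to predict the reward, its gradient and its Hessian.

This positive result does not cover the networks that motivate it. A ReLU network has no useful Hessian. Its gradients cannot be learned online either: the derivatives of $a\mapsto\mathrm{ReLU}(a-\theta)$ are threshold functions, whose sequential Rademacher complexity is linear.

One can ignore the model and use general nonsmooth optimization. The standard target there is a $(\delta,\epsilon)$-stationary point, at which some convex combination of gradients within distance $\delta$ has norm at most $\epsilon$. It can be found from $O(d\delta^{-1}\epsilon^{-3})$ function values (Kornowski and Shamir, 2024). The case $\delta=0$, Clarke stationarity, admits no finite bound (Zhang et al., 2020). This leads to our question.

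> *How much does knowing the model class help in finding a local maximum when the reward has no curvature to predict?*

For ReLU networks, the dependence on the radius drops from $1/\delta$ to $\log\log(1/\delta)$.

**Theorem 1.1** (Informal version of Theorems 3.1 and 5.1). *For Lipschitz rewards computed by a known ReLU architecture with unknown real weights, an approximate local maximum at radius $\delta$ and slope $\epsilon$ can be found with*
$$\mathrm{poly}(\text{size})\cdot\big(\log\log(1/\delta)+\log(1/\epsilon)\big)$$
*samples. The dependence on $\delta$ and $\epsilon$ is optimal.*

The network may have any depth and exponentially many linear regions. We assume no concavity, no general position and no bound on individual weights. For finite classes, the dependence on $\delta$ disappears and no network structure is needed.

**Theorem 1.2** (Informal version of Theorems 3.2 and 5.2). *For classes of $N\ge1/\epsilon$ Lipschitz rewards in unrestricted dimension, the worst-case sample complexity of finding an $\epsilon$-Clarke stationary point is of order $\log N/(\epsilon\log(1/\epsilon))$.*

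These theorems have the following consequences.

1. **Networks with real weights.** For a fixed architecture that contains a hidden layer of width four, the minimax rate is $\log\log(1/\delta)+\log(1/\epsilon)$, up to constants.
2. **Quantized networks.** With $W$ weights of $b$ bits each, $O(bW/(\epsilon\log(1/\epsilon)))$ samples give a Clarke stationary point. Without a model class, merely getting near such a point takes exponentially many queries (Kornowski and Shamir, 2022).
3. **Deterministic policies.** Dong et al. restrict their reinforcement learning (RL) result to stochastic policies, since otherwise the Lipschitz constant of the return can be exponential in the horizon. Our bound depends only on the logarithm of that constant.

All our results concern samples, not running time. Like ViOlin, our algorithms use exact rewards.

**Learning the pieces without locating them.** It is expensive to learn where a network has its kinks: locating one ramp of width $\delta$ in $[0,1]$ takes about $\log(1/\delta)$ queries. It is cheap to maintain a long list of candidates for its affine pieces. Our main lemma turns such a list into a test set that certifies an approximate local maximum for every Lipschitz function explained by the list. The size of this set is only polylogarithmic in $1/\delta$. A majority vote over the behaviors of the networks on the test set then costs the logarithm of that size.

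**Organization.** Section 2 gives the setup. Sections 3 and 4 present the bandit and RL results, and Section 5 the lower bounds. Section 6 discusses related work and the origins of our tools. Appendices A–C contain the proofs, and Appendix D states the standard facts they use.

## 2 Problem Setup and Preliminaries

We write $\|\cdot\|$ for the Euclidean norm and $B(a,r)$ for the closed ball. The symbol $\log$ has base two.

### 2.1 Nonsmooth Bandit Problem with Deterministic Reward

The learner knows a class $\{f_\theta=\eta(\theta,\cdot):\theta\in\Theta\}$ of functions on $\mathbb R^d$. The class contains the true reward $f^\star=f_{\theta^\star}$. One sample consists of playing an action $a$ and observing $f^\star(a)$.

**Assumption 2.1.** Every $f_\theta$ with $\theta\in\Theta$ is $1$-Lipschitz and satisfies $\sup f_\theta\le f_\theta(0)+1$.

**Approximate local maxima.** Let $\partial f$ be the Clarke subdifferential and let $\partial_\delta f(a)=\operatorname{conv}\bigcup_{y\in B(a,\delta)}\partial f(y)$. The point $a$ is *$(\delta,\epsilon)$-stationary* if $\partial_\delta f(a)$ contains a vector of norm at most $\epsilon$. It is *$\epsilon$-Clarke stationary* if $\partial f(a)$ does.

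Stationarity allows local minima, and we have no Hessian with which to exclude them. We use function values instead. Call $a$ a *$(\delta,\epsilon,\rho)$-approximate local maximum* if it is $(\delta,\epsilon)$-stationary and
$$\Pr_{p\sim\mathrm{Unif}(B(a,\delta))}\big[f(p)>f(a)+\epsilon\delta\big]\le\rho .$$
The choice $\rho=1$ gives plain stationarity. Theorem 5.3 shows that $\rho=0$ is intractable.

### 2.2 ReLU Model Classes

An *architecture* is a directed acyclic network with $d$ inputs, $U\ge1$ ReLU units and an affine output. Every weight and bias is a known affine function of $\theta\in\mathbb R^W$, where $W\ge1$. This permits fixed and shared weights. A *ReLU class* is any set $\Theta\subseteq\mathbb R^W$ that satisfies Assumption 2.1.

For a *pattern* $\sigma\in\{0,1\}^U$, replace the $i$-th ReLU by multiplication by $\sigma_i$. The output becomes
$$\ell_{\sigma,\theta}(a)=P_\sigma(\theta)^\top(a,1),$$
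where $P_\sigma$ is a polynomial map of degree at most $U+1$. The preactivations have the same form. If $\sigma$ records which units are active at $(\theta,a)$, then $f_\theta(a)=\ell_{\sigma,\theta}(a)$.

Throughout, $\delta,\epsilon\in(0,1/4]$ and
$$\Lambda=\log\log(1/\delta)+\log(1/\epsilon).$$

## 3 Model-based Algorithms for Nonsmooth Bandits

**The virtual reward.** ViOlin maximizes an average of plausible models. We use their pointwise majority. Two strict majorities always share a member, so any two values of the majority function come from a single model. The majority function is therefore Lipschitz, although it need not belong to the class. We find a local maximum of this virtual reward and test a short certificate for it on the real reward. If the test fails, most of the voters are eliminated.

**From real weights to finitely many voters.** Algorithm 1 keeps a history $\mathcal H$ and a finite list $S=S(\mathcal H)$ of affine functions (Lemma 3.3). An observation $(a,y)$ is a *surprise* if $y\ne\ell(a)$ for every $\ell\in S$. The list determines a finite test set $X$ (Lemma 3.4).

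The *trace* of a model $\theta$ is its vector of rewards on $X$, with every value that would be a surprise replaced by the symbol $\bot$. The voters are the distinct traces.

We also fix *probes* $b_1,\dots,b_J\in B(0,1)$ with the following property. For all $\theta$ and $a$, if no probe satisfies $f_\theta(a+\delta b_j)>f_\theta(a)+\epsilon\delta$, then at most a $\rho$ fraction of $B(a,\delta)$ has reward above $f_\theta(a)+\epsilon\delta$. By Lemma D.3 we can take
$$J=O\big((d+U+W)^2\rho^{-1}\log(2/\rho)\big),$$
and $J=0$ if $\rho=1$.

**Algorithm 1** (Majority vote over listed pieces). Start with $\mathcal H=\emptyset$.

1. *Begin a phase.* Let $S=S(\mathcal H)$ and draw $\xi$ uniformly from $B(0,1)$. Let $X$ be the translate by $\xi$ of the test set for $\{\ell(\xi+\cdot):\ell\in S\}$. Let $\mathcal V$ be the set of distinct traces.
2. If at some $x\in X$ no real value is taken by more than half of $\mathcal V$, play $x$ and repeat this step.
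3. Otherwise let $m:X\to\mathbb R$ be the majority value, and take the point $a$ given by Lemma 3.4. Play $a$ and at most $d+1$ points witnessing part (i) of that lemma. For each $p=a+\delta b_j$, play one point witnessing part (ii).
4. If all rewards in step 3 equal the corresponding values of $m$, return $a$. Otherwise go to step 2.

Whenever a play gives a surprise, append it to $\mathcal H$ and go to step 1. After every other play, delete from $\mathcal V$ the traces that contradict it.

**Theorem 3.1.** *For every ReLU class and every $\rho\in(0,1]$, with probability one Algorithm 1 returns a $(\delta,\epsilon,\rho)$-approximate local maximum of $f^\star$ after*
$$O\big((d+J)\,d^2W^2\,(UW+\log d+\Lambda)\big)$$
*samples.*

For a finite class, the models themselves can vote. Replacing the certificate of $d+1$ points by a random test then removes the dimension. The algorithm is given in Appendix B.4.

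**Theorem 3.2.** *For any class of $N\ge2$ functions satisfying Assumption 2.1, there is an algorithm that returns an $\epsilon$-Clarke stationary point of $f^\star$ with probability at least $3/4$ after*
$$O\Big(\frac{\log N}{\epsilon\log(1/\epsilon)}\Big)$$
*samples.*

For comparison, Theorem 3.2 of Dong et al. gives $\widetilde O(\epsilon^{-8}\log N)$ for finite classes. It requires a Lipschitz Hessian, and it also gives a second-order guarantee.

### 3.1 Proof Sketch for Theorem 3.1

The proof has three parts.

First, there are few phases. The weights that reproduce the history under given patterns form an algebraic set. We list every affine piece that is constant on a component of such a set. A surprise lowers the dimension at $\theta^\star$, which can happen only $W$ times.

**Lemma 3.3** (List of pieces). *To each history $\mathcal H$ of $n$ observations one can assign a nonempty list $S(\mathcal H)$ of at most $1+2^{U(n+1)}(U+1)^n$ affine $1$-Lipschitz functions, and a null set $E(\mathcal H,\theta^\star)\subset\mathbb R^d$, with the following properties.*

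*(a) If $a\notin E(\mathcal H,\theta^\star)$ and $f^\star(a)=\ell(a)$ for some $\ell\in S(\mathcal H)$, then $f^\star=\ell$ near $a$.*

*(b) If a history is built from $\emptyset$ by appending surprises $(a,f^\star(a))$, each with $a$ outside the current null set, then its length is at most $W$.*

Second, a list gives a small test set. This is the main step.

**Lemma 3.4** (Test set). *For every set $S$ of $K\ge1$ affine $1$-Lipschitz functions there is a finite set $X\subset\mathbb Q^d$ with $0\in X$ and*
$$\log|X|=O\big(d^2(\log(dK)+\Lambda)\big)$$
*that has the following property. Let $m:X\to\mathbb R$ be $1$-Lipschitz with $m\le m(0)+2$. Suppose each $x\in X$ has a label $\ell_x\in S$ with $m(x)=\ell_x(x)$. Then there is $a\in X$ such that:*

*(i) $\operatorname{conv}\{\nabla\ell_y:y\in X\cap B(a,\delta)\}$ contains a vector of norm at most $\epsilon$;*

*(ii) for every $p\in B(a,\delta)$, some $y\in X$ satisfies $m(y)+\|p-y\|\le m(a)+\epsilon\delta$.*

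A grid would give only $\log|X|\approx d\log(1/\delta)$. To do better, we trap an approximate maximum in balls of halving radius and consider the pieces that can be active in the current ball.

If the gradients of these pieces differ in every direction, the ball lies near a point where $d+1$ pieces meet. There are few such balls at each scale. Otherwise all these pieces have nearly the same slope in some direction. That slope is small because the ball traps a maximum, so we freeze the direction permanently and continue in a hyperplane. This can happen only $d$ times, and so few balls can ever be visited.

Third, each unsuccessful pass through step 2 or steps 3–4 halves the set of traces or ends the phase. A sign-pattern count bounds the logarithm of the number of traces by roughly $W\log|X|$. Appendix B gives the full proofs.

## 4 Model-based Reinforcement Learning

Consider an episodic problem with horizon $H$, a fixed known initial state, dynamics $s_{h+1}=F_\theta(s_h,a_h)$ and reward $r(s_h,a_h)\in[0,1]$. The policies are deterministic:
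$$a_h=\pi(s_h)+\psi_h .$$
Here $\pi$ is a fixed feedback law and $\psi=(\psi_1,\dots,\psi_H)$ is the policy parameter. Taking $\pi=0$ gives all open-loop policies.

Assume that $F_\theta$, $r$ and $\pi$ are $L$-Lipschitz ReLU networks, with $L\ge1$. Let $M$ bound their total number of inputs, units, outputs and unknown parameters.

**Theorem 4.1.** *With probability one, a $(\delta,\epsilon,\rho)$-approximate local maximum of the return, as a function of $\psi$, can be found in $\mathrm{poly}(M,H,1/\rho)\cdot(\Lambda+\log L)$ episodes.*

The third closing question of Dong et al. concerns deterministic policies, and Theorem 4.1 gives a guarantee for this policy class. Tuning the feedback weights is not covered, because the return is not piecewise affine in them. The proof is in Appendix C.

## 5 Lower Bounds

The following bounds hold for randomized algorithms that succeed with probability at least $1/2$ on every instance. All hard instances satisfy Assumption 2.1. The proofs are in Appendix A.

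**Both terms of $\Lambda$ are necessary.** In the first construction, the learner must find the order of magnitude of a small displacement of the peak. Each reward essentially gives one comparison between scales.

**Theorem 5.1.** *Let $D\ge1$. Finding a $(\delta,\epsilon)$-stationary point for networks with one input and one hidden layer of $D+3$ units requires at least*

*(a) $\frac D2(\log k-2)$ samples, whenever $k=\big\lfloor\frac{\log(1/(3\delta))}{D\log(6D)}\big\rfloor\ge1$;*

*(b) $\frac12(\log k-2)$ samples, whenever $k=\lfloor 1/(16\epsilon)\rfloor\ge1$.*

With $D=1$, this is $\Omega(\Lambda)$ once $\Lambda$ exceeds an absolute constant. Part (a) also shows that the coefficient of $\log\log(1/\delta)$ must grow at least linearly with the width. Letting $\delta\to0$ shows that Clarke stationarity has no finite sample complexity when the weights are real.

**The rate for finite classes is optimal.** This holds even for concave rewards.

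**Theorem 5.2.** *For $\epsilon\le1/24$ and $N\ge1/\epsilon$, there is a class of at most $N$ concave piecewise affine rewards for which finding an $\epsilon$-Clarke stationary point requires $\Omega\big(\log N/(\epsilon\log(1/\epsilon))\big)$ samples.*

**An exceptional set must be allowed.** All improving directions can lie in a narrow cone. The construction is a piecewise affine version of the channel of Kornowski and Shamir (2022).

**Theorem 5.3.** *There is a ReLU class with $2^d$ members and $O(d)$ units for which finding an exact local maximum requires at least $e^{d/8}/2-1$ samples. The same bound holds for $(\delta,\epsilon,0)$-approximate local maxima when $\epsilon<1/(14\sqrt d)$.*

## 6 Additional Related Work

For general Lipschitz functions, Zhang et al. (2020) began the finite-time study of $(\delta,\epsilon)$-stationarity. The gradient complexity $O(\delta^{-1}\epsilon^{-3})$ (Cutkosky et al., 2023) is optimal for zero-respecting algorithms in high dimension (Kornowski, 2026). Kornowski, Padmanabhan and Shamir (2024) show that local guarantees on function values are hard. Soleymani et al. (2026) use a condition on the fraction of improving directions, similar to our condition on $\rho$, and attain it at a cost nearly linear in $1/\delta$. Theorem 3.1 exchanges these polynomial dependences on accuracy for a polynomial in the network size.

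Zhang and Sra (2025) obtain linear convergence for functions with unknown smooth regions, under convexity and growth assumptions. Their cost grows with the number of regions, which can be exponential in the size of a network. Xu et al. (2024) study global regret for structured one-hidden-layer ReLU bandits. Methods that extract a network from queries (Rolnick and Kording, 2020; Daniely and Granot, 2023) need nondegeneracy assumptions. In our setting extraction is intractable, by Theorem 5.3. We know of no earlier doubly logarithmic bound for local optimization of arbitrary ReLU networks.

Several of our tools are borrowed. Halving is analyzed by Littlestone (1988). Testing a short certificate of the majority function is a standard idea in query learning and query complexity (Hegedüs, 1995; Aaronson and Ben-David, 2016; Chase and Freitag, 2020), and Hegedüs obtains a logarithmic saving analogous to that in Theorem 3.2. Huang et al. (2021) use algebraic dimension counting for noiseless polynomial bandits. Our shrinking balls follow Ekeland (1974) and are related to the traps of Bubeck and Mikulincer (2020). We use barycentric spanners as in Awerbuch and Kleinberg (2004). Hiding a stationary point in a small feature, as in Theorem 5.1, goes back to Zhang et al. (2020). The main new ingredient is Lemma 3.4.

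## 7 Conclusion

A model class helps local optimization even when the reward is not smooth and its gradients cannot be learned online. For ReLU networks it gives the rate $\log\log(1/\delta)+\log(1/\epsilon)$. For finite classes it makes Clarke stationarity attainable. We leave three questions.

1. What is the optimal polynomial in the network size? Our lower bound is only linear in the width.
2. Does the doubly logarithmic rate hold for piecewise polynomial rewards? This would cover trainable feedback policies.
3. Which architectures allow this rate with efficient computation?

## A Missing Proofs in Section 5

Theorems 5.1 and 5.2 use the same counting argument.

**Lemma A.1.** *Consider instances indexed by $\theta\in[k]^D$ whose sets of acceptable outputs are pairwise disjoint. Suppose each action $x$ has a word $w(x)\in[k]^D$ with this property: once $x$ and the length of the longest common prefix of $\theta$ and $w(x)$ are given, $f_\theta(x)$ has at most $c$ possible values. Then success probability $1/2$ with $T$ samples requires*
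$$c^T\binom{T+D}{D}\ge k^D/2.$$

*Proof.* By averaging, some fixing of the algorithm's randomness succeeds on at least half of the instances. Let $L_t$ be the largest common prefix length among the first $t$ plays, with $L_0=0$. Let $i_t\in[c]$ specify which possible value occurs at play $t$.

We claim that these numbers determine the first $t$ rewards and the first $L_t$ letters of $\theta$. By induction the action $x_t$ is determined. If $L_t>L_{t-1}$, its prefix length is $L_t$, and the new letters are those of $w(x_t)$. Otherwise its prefix length is at most $L_{t-1}$ and can be read from the known letters. In both cases $i_t$ then gives the reward.

There are $\binom{T+D}{D}$ nondecreasing sequences $(L_t)$, and each transcript succeeds on at most one instance. ∎

### A.1 Proof of Theorem 5.1

**(a)** Let $R=6D$. For $\theta\in[k]^D$ and $l\in[D]$, define
$$s_l=R^{-((l-1)k+\theta_l)},\qquad z_0=0,\qquad z_l=z_{l-1}+s_l .$$
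For $0\le l\le D$, let $c_l=1+l/D$ and $q_l(x)=z_l-c_l(x-z_l)$. Set
$$f_\theta(x)=\tfrac12\min\Big\{x,\ \max_{0\le l\le D}q_l(x)\Big\}.$$

For $x\le z_D$ this equals $x/2$. For $x\ge z_D$ it equals $\frac12\max_lq_l(x)$, whose slopes lie in $[-1,-1/2]$. Thus Assumption 2.1 holds. There are at most $D+1$ breakpoints, so $D+3$ hidden units suffice: one per breakpoint and two for the linear term.

Every $(\delta,\epsilon)$-stationary point is within $\delta$ of $z_D$. The values $z_D$ are distinct integer multiples of $R^{-Dk}\ge3\delta$. Hence the acceptable sets are disjoint.

Define $w(x)$ letter by letter. Its first $l-1$ letters determine $z_{l-1}$. Put $t=x-z_{l-1}$. The $k$ possible intervals $(s_l,Rs_l)$ are disjoint. Let $w_l(x)$ be the letter whose interval contains $t$, or $1$ if there is none.

Suppose $\theta$ first differs from $w(x)$ at position $l$. Then $t\le s_l$ or $t\ge Rs_l$. In the first case $f_\theta(x)=x/2$. In the second, every $j\ge l$ satisfies $z_j-z_{l-1}\le2s_l$, and so
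$$q_j(x)-q_{l-1}(x)=(1+c_j)(z_j-z_{l-1})-(c_j-c_{l-1})t\le6s_l-t/D\le0.$$
The reward is then determined by $x$ and the common prefix. Lemma A.1 applies with $c=2$ and gives $2^{2T+D}\ge k^D/2$, which implies the claim.

**(b)** For $j\in[k]$, let
$$f_j(x)=\min\big\{1-2\epsilon x,\ \max\{2\epsilon x,\ 8\epsilon j+x-4j\}\big\}.$$
This equals $2\epsilon x$ for $x\le4j$ and $1-2\epsilon x$ for $x\ge4j+1$. It has at most two breakpoints and satisfies Assumption 2.1. It increases to a peak in $[4j,4j+1]$ and then decreases, with all slopes at least $2\epsilon$ in absolute value. The acceptable sets are therefore disjoint.

Let $w(x)=j$ on $(4j,4j+1)$, and $w(x)=1$ outside these intervals. Lemma A.1 with $D=1$ and $c=2$ gives the claim. ∎

### A.2 Proof of Theorem 5.2

Let $k=\lfloor1/(2\epsilon)\rfloor\ge12$ and $D=\lfloor\log N/\log k\rfloor\ge1$. Let $v_1,\dots,v_k\in\mathbb R^{k-1}$ be the unit vertices of a regular simplex. Thus $\sum_iv_i=0$ and $\langle v_i,v_j\rangle=-1/(k-1)$ for $i\ne j$.

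Put $c_l=1-l/(2D)$ and $s_l=(8Dk)^{-l}$. For $\theta\in[k]^D$, start from $z_0=0$ and $h_0=0$, and define
$$z_l=z_{l-1}-s_lv_{\theta_l},\qquad h_l=h_{l-1}+\frac{c_ls_l}{k-1}.$$
Let $p_{l,i}(x)=h_l+c_l\langle v_i,x-z_l\rangle$ and $Q_l=\min_ip_{l,i}$. The function $Q_l$ is a pyramid with unique maximum $h_l$ at $z_l$. We remove one facet from each pyramid except the last:
$$f_\theta=\min\Big\{Q_D,\ \min_{l\in[D],\ i\ne\theta_l}p_{l-1,i}\Big\}.$$

*The pyramids increase.* We have $p_{l,i}(x)\ge h_{l-1}+c_l\langle v_i,x-z_{l-1}\rangle$ for all $i$. The smallest of these inner products is nonpositive, and $c_l\le c_{l-1}$. Hence $Q_l\ge Q_{l-1}$. In particular $f_\theta(0)\ge0$. Since also $f_\theta\le h_D\le1$, Assumption 2.1 holds.

*The acceptable sets are disjoint.* For $i\ne\theta_l$,
$$p_{l-1,i}(z_l)-h_l=\frac{s_l}{2D(k-1)}.$$
Both $\|z_D-z_l\|$ and $h_D-h_l$ are at most $\sum_{j>l}s_j\le s_l/(4Dk)$. So every retained facet is at least $h_D$ at $z_D$, and $z_D$ is the unique maximizer. If two words first differ at $l$, their points $z_l$ are at least $s_l$ apart, so their maximizers differ.

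At any point, $\partial f_\theta$ is the convex hull of the active facet gradients. If these include a positive multiple of every $v_i$, then $0\in\partial f_\theta$, and the point is $z_D$ by concavity. Otherwise some index $j$ is missing. Then every $g\in\partial f_\theta$ satisfies $\langle g,-v_j\rangle\ge1/(2(k-1))>\epsilon$. Thus $z_D$ is the only acceptable output.

*A reward reveals only a prefix length.* Given the first $l-1$ letters of $w(x)$, let $w_l(x)$ be the least index attaining the minimum in $Q_{l-1}(x)$. If $\theta$ first differs from $w(x)$ at $l$, that facet is retained, and all facets of later pyramids are at least as large at $x$. Hence $f_\theta(x)$ depends only on $x$ and the common prefix.

Lemma A.1 with $c=1$ gives $(e(T+D)/D)^D\ge k^D/2$. Therefore $T\ge D(k/(2e)-1)\ge Dk/10$. ∎

### A.3 Proof of Theorem 5.3

For $\theta\in\{\pm1\}^d$, let
$$f_\theta(a)=\tfrac17\min\Big\{1,\ \max\big\{-\|a\|_\infty,\ \tfrac4d\langle\theta,a\rangle-3\|a\|_\infty\big\}\Big\}.$$
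This uses $O(d)$ units and satisfies Assumption 2.1. Outside the cone $C_\theta=\{a:\langle\theta,a\rangle>d\|a\|_\infty/2\}$, it equals $-\|a\|_\infty/7$.

Let $a\notin C_\theta$. If $\|a\|\ge\delta/2$, move a distance $\delta/2$ towards the origin. Otherwise move to $\delta\theta/(2\sqrt d)$. Either move stays in $B(a,\delta)$ and gains at least $\delta/(14\sqrt d)$. By continuity, $a$ is not a $(\delta,\epsilon,0)$-approximate local maximum. Since the argument works for arbitrarily small $\delta$, it is not an exact local maximum either.

For uniform $\theta$, Hoeffding's inequality gives $\Pr[a\in C_\theta]\le e^{-d/8}$ for each fixed $a$. Fix the algorithm's randomness and run it on the reward $-\|a\|_\infty/7$. It can succeed on $\theta$ only if one of these $T$ plays, or the output, lies in $C_\theta$. Hence $(T+1)e^{-d/8}\ge1/2$. ∎

## B Missing Proofs in Section 3

### B.1 Proof of Lemma 3.3

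Let $\mathcal H=((a_i,y_i))_{i\le n}$. For each sequence of patterns, define
$$Z(\sigma_1,\dots,\sigma_n)=\{\theta\in\mathbb C^W:P_{\sigma_i}(\theta)^\top(a_i,1)=y_i\text{ for all }i\}.$$
Let $\mathcal Z$ collect the irreducible components of all these sets. By Fact D.1, $|\mathcal Z|\le2^{Un}(U+1)^n$.

Whenever some $P_\sigma$ has a constant real value $p$ on some $Z\in\mathcal Z$, put the function $a\mapsto p^\top(a,1)$ in $S(\mathcal H)$, provided it is $1$-Lipschitz. Add the zero function as well. This gives the stated size.

Let $E(\mathcal H,\theta^\star)$ consist of the points $a$ of the following two kinds.

1. For some $Z\in\mathcal Z$ and some $\sigma$, the map $P_\sigma$ is nonconstant on $Z$ but $P_\sigma^\top(a,1)$ is constant on $Z$.
2. Two distinct functions in $S(\mathcal H)\cup\{\ell_{\sigma,\theta^\star}:\sigma\in\{0,1\}^U\}$ agree at $a$.

For the first kind, fix two distinct values $p,p'$ of $P_\sigma$ on $Z$. The real or imaginary part of $(p-p')^\top(a,1)=0$ is a nontrivial affine equation in $a$. So $E$ lies in finitely many hyperplanes and is null.

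**(a)** Let $a\notin E$, and let $\sigma$ be the true pattern at $a$. The function $f^\star$ is a continuous selection from finitely many affine functions, which take distinct values at $a$. Hence $f^\star=\ell_{\sigma,\theta^\star}$ near $a$. In particular $\ell_{\sigma,\theta^\star}$ is $1$-Lipschitz. A listed function with the same value at $a$ must equal $\ell_{\sigma,\theta^\star}$, because $a$ is not of the second kind.

**(b)** Use the true patterns of the recorded actions, and consider the largest dimension of a component of $Z(\sigma_1,\dots,\sigma_n)$ through $\theta^\star$. It starts at $W$ and is never negative. We show that each surprise lowers it.

Let the surprise occur at $a\notin E$, with true pattern $\sigma$. Let $Z$ be any current component through $\theta^\star$. If $P_\sigma$ were constant on $Z$, then $\ell_{\sigma,\theta^\star}$ would be listed and there would be no surprise. So $P_\sigma$ is nonconstant on $Z$. As $a$ is not of the first kind, $P_\sigma^\top(a,1)$ is also nonconstant on $Z$.

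Every new component through $\theta^\star$ lies in some such $Z$, and $P_\sigma^\top(a,1)$ is constant on it. It is therefore a proper subvariety of $Z$ and has smaller dimension. ∎

### B.2 Proof of Lemma 3.4

**Step 1: scales and nets.** Put $\gamma=\epsilon/(4\sqrt d)$. Let $n_\star$ be the least nonnegative integer with $2^{n_\star}\gamma\delta\ge4(n_\star+2)$, so $n_\star=O(\log(1/(\gamma\delta)))$. For $0\le n\le n_\star$, set
$$\kappa=\frac{\gamma}{2n_\star+4},\qquad r_n=2^{n_\star-n}\delta,\qquad h_n=\frac{\kappa r_n}{4K}.$$
Then $\kappa r_0\ge2$ and $r_{n_\star}=\delta$.

For each rational affine subspace $A$, fix a maximal $(h_n/2)$-separated subset $\mathcal N_n(A)$ of $A\cap\mathbb Q^d$. Every point of $A$ is within $h_n$ of this set. Write $\mathcal N_n=\mathcal N_n(\mathbb R^d)$, and choose $\mathcal N_0$ to contain $0$. By comparing volumes, a ball of radius $8dr_n/\gamma$ contains at most
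$$Q=\big(1+128dK/(\gamma\kappa)\big)^d$$
points of $\mathcal N_n(A)$.

**Step 2: construction of $X$.** A *state* is a triple $(n,A,x)$ with $x\in\mathcal N_n(A)$. Let $V$ be the direction space of $A$. For $\ell\in S$, define
$$S_n(x,\ell)=\{\ell'\in S:|\ell'(x)-\ell(x)|\le4r_n\}.$$
Say that $\ell$ *pins* the state if every unit vector $u\in V$ satisfies
$$\max_{\ell'\in S_n(x,\ell)}|\langle\nabla\ell'-\nabla\ell,u\rangle|\ge\gamma. \tag{1}$$
This holds vacuously if $V=\{0\}$.

For $n<n_\star$ and each $\ell\in S$, define a subspace $A'$ as follows.

- If $\ell$ pins the state, let $A'=A$.
- Otherwise fix a unit vector $u\in V$ that violates (1) and is a multiple of a rational vector. One exists because violation is an open condition. Let $A'=\{y\in A:\langle y-x,u\rangle=0\}$. We say that $u$ is *frozen*.

The *successors* of the state are all $(n+1,A',x')$ with $x'\in\mathcal N_{n+1}(A')\cap B(x,r_n)$, over all $\ell\in S$. There are at most $KQ$ of them.

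Let $X$ be the union of the sets
$$\{x\}\cup\big(\mathcal N_n\cap B(x,2r_n)\big)$$
over all states $(n,A,x)$ reachable from $(0,\mathbb R^d,0)$. This set does not depend on $m$.

**Step 3: the size of $X$.** We first show that, for fixed $A$, at most
$$M=(n_\star+1)K^{d+1}Q$$
states are pinned by some $\ell$. This is clear if $A$ is a point. Otherwise fix $n$ and let $j=\dim V\ge1$.

Suppose $\ell$ pins $(n,A,x)$. Project the vectors $\nabla\ell'-\nabla\ell$, for $\ell'\in S_n(x,\ell)$, onto $V$. By (1) the projections span $V$. Choose $\ell_1,\dots,\ell_j$ whose projections have the largest absolute determinant. By Cramer's rule, every other projection is a combination of these with coefficients in $[-1,1]$. So (1) implies
$$\gamma\|v\|\le\sum_{i=1}^j|\langle\nabla\ell_i-\nabla\ell,v\rangle|\qquad\text{for all }v\in V.$$

Suppose two centers $x,x'$ give the same tuple $(\ell,\ell_1,\dots,\ell_j)$. Then $|\ell_i-\ell|\le4r_n$ at both points. Taking $v=x-x'$ gives $\|x-x'\|\le8dr_n/\gamma$. Each of the at most $K^{d+1}$ tuples therefore accounts for at most $Q$ centers. Summing over $n$ gives the bound $M$.

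Now let $R_i$ be the number of reachable states whose subspace has codimension $i$. Call a reachable state an *entry* if it is the initial state or is reached by a freezing step. Let $I_i$ count the entries of codimension $i$. Then $I_0=1$ and $I_i\le KQR_{i-1}$.

Every subspace that occurs in a reachable state also occurs in an entry. Every other reachable state is a successor of a pinned state on the same subspace. Hence $R_i\le I_i(1+MKQ)$, and by induction $R_i\le(2MK^2Q^2)^{i+1}$. It follows that
$$|X|\le(Q+1)(d+1)(2MK^2Q^2)^{d+1}.$$
Finally, $\log(n_\star+2)$ and $\log(1/(\gamma\kappa))$ are both $O(\log d+\Lambda)$. This gives the stated size.

**Step 4: trapping a maximum.** Let $m$ and its labels be given. Extend $m$ to $\mathbb R^d$ by
$$m(y)=\min\Big\{m(0)+2,\ \min_{x\in X}\big(m(x)+\|y-x\|\big)\Big\}.$$
The extension is $1$-Lipschitz. We construct a path of reachable states $(n,A_n,x_n)$ such that
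$$m(y)\le m(x_n)+2n\kappa\|y-x_n\|+\kappa r_n\qquad\text{for all }y\in A_n. \tag{2}$$
The initial state satisfies (2) because $\kappa r_0\ge2$.

Given state $n<n_\star$, let $A_{n+1}$ be the subspace from Step 2 for $\ell=\ell_{x_n}$. It contains $x_n$. Put $\lambda=2(n+1)\kappa\le1$. Let $z$ maximize $m(y)-\lambda\|y-x_n\|$ on $A_{n+1}$. A maximizer exists because $m$ is continuous and bounded above.

Comparing $z$ with $x_n$ and using (2) gives $2\kappa\|z-x_n\|\le\kappa r_n$. Thus $\|z-x_n\|\le r_n/2$. Maximality and the triangle inequality give
$$m(y)\le m(z)+\lambda\|y-z\|\qquad\text{for all }y\in A_{n+1}.$$

Choose $x_{n+1}\in\mathcal N_{n+1}(A_{n+1})$ within $h_{n+1}$ of $z$. Replacing $z$ by $x_{n+1}$ in the last display costs at most $2h_{n+1}\le\kappa r_{n+1}$. This proves (2) for $n+1$. Also $\|x_{n+1}-x_n\|\le r_n$. So the new state is a successor, and the balls $B(x_n,2r_n)$ are nested.

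**Step 5: a mean value inequality for labels.** Let $p,q\in B(x_n,r_n)$. Let $Y$ be the set of points of $\mathcal N_n$ within $h_n$ of the segment $[p,q]$, so $Y\subseteq X$. We claim that
$$\min_{y\in Y}\langle\nabla\ell_y,q-p\rangle-\kappa r_n\ \le\ m(q)-m(p)\ \le\ \max_{y\in Y}\langle\nabla\ell_y,q-p\rangle+\kappa r_n. \tag{3}$$

Write $p_t=p+t(q-p)$. For each label $\ell$ that occurs on $Y$, let
$$T_\ell=\{t\in[0,1]:|m(p_t)-\ell(p_t)|\le2h_n\}.$$
These closed sets cover $[0,1]$, since $m$ and the labels are $1$-Lipschitz. They are finite in number, so for each $t<1$ some $T_\ell$ contains both $t$ and a larger number.

Start at $t=0$. Repeatedly choose such an $\ell$ and jump to $t'=\max T_\ell$. No label is used twice, so we reach $1$ in at most $K$ jumps. On each jump, $m(p_{t'})-m(p_t)$ differs from $(t'-t)\langle\nabla\ell,q-p\rangle$ by at most $4h_n$. Summing and using $4Kh_n=\kappa r_n$ proves (3).

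**Step 6: a small gradient in the free directions.** Let $\Pi_n$ be the orthogonal projection onto the direction space $V_n$ of $A_n$. We claim that there is
$$g_n\in G_n:=\operatorname{conv}\{\nabla\ell_y:y\in\mathcal N_n\cap B(x_n,r_n)\}\quad\text{with}\quad\|\Pi_ng_n\|\le\gamma. \tag{4}$$

Suppose instead that the point of least norm in $\Pi_nG_n$ has norm $c>\gamma$. Its direction $u\in V_n$ satisfies $\langle g,u\rangle\ge c$ for all $g\in G_n$. Take $p=x_n$ and $q=x_n+r_nu/2$. The corresponding set $Y$ lies in $B(x_n,r_n)$. By (3) and (2),
$$cr_n/2-\kappa r_n\le m(q)-m(x_n)\le(n+1)\kappa r_n .$$
Hence $c\le(2n+4)\kappa\le\gamma$, a contradiction.

**Step 7: small slopes in the frozen directions.** Suppose $u$ is frozen in the step from $n$ to $n+1$. For $y\in X\cap B(x_n,2r_n)$,
$$|\ell_y(x_n)-\ell_{x_n}(x_n)|\le|\ell_y(x_n)-\ell_y(y)|+|m(y)-m(x_n)|\le4r_n.$$
Thus $\ell_y\in S_n(x_n,\ell_{x_n})$. Since $u$ violates (1), $\langle\nabla\ell_y,u\rangle$ is within $\gamma$ of $\langle\nabla\ell_{x_n},u\rangle$. By convexity, so is $\langle g_n,u\rangle$. Moreover $|\langle g_n,u\rangle|\le\gamma$ by (4). Therefore $|\langle\nabla\ell_y,u\rangle|\le3\gamma$.

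Let $a=x_{n_\star}$. The frozen directions form an orthonormal basis of $V_{n_\star}^\perp$, and the balls are nested. Consequently
$$\|(I-\Pi_{n_\star})\nabla\ell_y\|\le3\gamma\sqrt d\qquad\text{for all }y\in X\cap B(a,2\delta). \tag{5}$$
By (4) and (5), $\|g_{n_\star}\|\le\gamma+3\gamma\sqrt d\le\epsilon$. This proves (i).

For (ii), let $p\in B(a,\delta)$, and let $p'\in B(a,\delta)$ be its projection onto $A_{n_\star}$. By (2),
$$m(p')\le m(a)+(2n_\star+1)\kappa\delta .$$
The vector $p-p'$ is orthogonal to $V_{n_\star}$ and has length at most $\delta$. So (3) and (5) give
$$m(p)\le m(p')+3\gamma\sqrt d\,\delta+\kappa\delta .$$
Choose $y\in\mathcal N_{n_\star}$ within $h_{n_\star}$ of $p$. Then $y\in X$, and
$$m(y)+\|p-y\|\le m(p)+\kappa\delta\le m(a)+\big((2n_\star+3)\kappa+3\gamma\sqrt d\big)\delta\le m(a)+\epsilon\delta.$$
This proves (ii). ∎

### B.3 Proof of Theorem 3.1

*Number of phases.* In each phase, the null set $E(\mathcal H,\theta^\star)$ is determined before $\xi$ is drawn. Almost surely it misses the countable set $\xi+\mathbb Q^d$, which contains $X$. We work on this event for every phase. By Lemma 3.3 there are at most $W+1$ phases, and every list has size $K$ with $\log K=O(UW)$.

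*Step 3 is well defined.* For any $x,x'\in X$, some trace agrees with $m$ at both points. So $m$ is $1$-Lipschitz. Taking $x'=\xi$ and using $\sup f_\theta\le f_\theta(\xi)+2$ gives $m\le m(\xi)+2$. Every real entry of a trace is the value of a listed function, so labels exist. Lemma 3.4 therefore applies after translation by $\xi$. By Carathéodory's theorem, $d+1$ points suffice to witness (i).

*Correctness.* Suppose the algorithm returns $a$. At each witness $y$ for (i), we have $f^\star(y)=m(y)=\ell_y(y)$. Lemma 3.3(a) gives $\nabla f^\star(y)=\nabla\ell_y$. Hence $a$ is $(\delta,\epsilon)$-stationary.

For each $p=a+\delta b_j$ and its witness $y$,
$$f^\star(p)\le f^\star(y)+\|p-y\|=m(y)+\|p-y\|\le f^\star(a)+\epsilon\delta .$$
By the choice of the probes, $a$ is a $(\delta,\epsilon,\rho)$-approximate local maximum.

*Number of samples.* For every $x\in X$ and pattern $\sigma$, consider the $U$ preactivations and the $K$ differences $\ell_{\sigma,\theta}(x)-\ell(x)$ with $\ell\in S$. These are $|X|2^U(U+K)$ polynomials in $\theta$ of degree at most $U+1$. Their signs determine the true pattern at each $x$, unit by unit in topological order, and then determine the trace. By Fact D.2 and Lemma 3.4, the initial set of traces in each phase satisfies
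$$\log|\mathcal V|=O\big(Wd^2(UW+\log d+\Lambda)\big).$$

Each pass through step 2 or steps 3–4 uses at most $d+J+2$ plays. It ends the phase, returns an answer, or removes at least half of $\mathcal V$. The true trace is never removed. So a phase has at most $1+\log|\mathcal V|$ passes. Multiplying by the number of phases proves the bound. ∎

### B.4 Proof of Theorem 3.2

We first construct a one-sample test for stationarity.

**Lemma B.1.** *Let $m:\mathbb R^d\to\mathbb R$ be $1$-Lipschitz and bounded above. There is a point $a$ such that, for every $r>0$, some distribution $\mu$ on $B(a,r)$ has the following property. If $f$ is $1$-Lipschitz and $a$ is not $(r,\epsilon)$-stationary for $f$, then $\mu\{f\ne m\}>\epsilon/4$.*

*Proof.* Let $a$ maximize $m(x)-\frac\epsilon4\|x\|$. Then $m(y)\le m(a)+\frac\epsilon4\|y-a\|$ for all $y$.

Put $s=r/(1+8/\epsilon)$, and let $m_s(x)$ be the average of $m$ over $B(x,s)$. This function is continuously differentiable, its gradient is the average of $\nabla m$, and $|m_s-m|\le s$. Let $z$ maximize $m_s(x)-\frac\epsilon2\|x-a\|$. Then $\|\nabla m_s(z)\|\le\epsilon/2$, and
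$$m(a)-s\le m_s(z)-\tfrac\epsilon2\|z-a\|\le m(a)+s-\tfrac\epsilon4\|z-a\|.$$
So $\|z-a\|\le8s/\epsilon$, and $B(z,s)\subseteq B(a,r)$. Let $\mu$ be uniform on $B(z,s)$.

Two Lipschitz functions have equal gradients almost everywhere on the set where they agree (Evans and Gariepy, 1992, Section 3.1). Since $\mathbb E_\mu\nabla f\in\partial_rf(a)$,
$$\epsilon<\|\mathbb E_\mu\nabla f\|\le\epsilon/2+2\mu\{f\ne m\}.$$
The lemma follows. ∎

**Algorithm 2.** Put $\beta=\sqrt\epsilon\le1/2$, $M=\ln N/\ln(1/\beta)$ and $T=\lceil16M/\epsilon\rceil$. Draw $\tau$ uniformly from $[T]$. Let $\mathcal V$ always denote the models consistent with all observations. Repeat the following.

1. If at some action no value is shared by more than a $1-\beta$ fraction of $\mathcal V$, play that action.
2. Otherwise let $m$ be the majority function, and let $a$ be the *candidate* given by Lemma B.1. Choose $r>0$ so that, for every model in $\mathcal V$ for which $a$ is not $\epsilon$-Clarke stationary, $a$ is not $(r,\epsilon)$-stationary either. Play one draw from $\mu$, and call this a *test*. At the $\tau$-th test, return $a$.

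In step 2, $m$ is $1$-Lipschitz because any two majorities intersect. It is bounded above because the class is finite. A suitable $r$ exists by finiteness and the upper semicontinuity of the Clarke subdifferential.

Each play in step 1 multiplies $|\mathcal V|$ by at most $1-\beta$. So there are at most $(\ln N)/\beta$ such plays. The total number of samples is at most
$$\frac{\ln N}{\sqrt\epsilon}+T=O\Big(\frac{\log N}{\epsilon\log(1/\epsilon)}\Big).$$

To bound the error probability, imagine running all $T$ tests. Say that a test *rejects* if its reward differs from $m$. A rejection multiplies $|\mathcal V|$ by less than $\beta$, so there are at most $M$ rejections.

Call a test *bad* if its candidate is not $\epsilon$-Clarke stationary for $f^\star$. Given the past, a bad test rejects with probability greater than $\epsilon/4$, by Lemma B.1. Hence the expected number of bad tests is at most $4M/\epsilon$. Since $\tau$ is independent of the run, test $\tau$ is bad with probability at most $4M/(\epsilon T)\le1/4$. ∎

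## C Missing Proofs in Section 4

*Proof of Theorem 4.1.* Unroll the episode, passing each intermediate output $x$ as $\mathrm{ReLU}(x)-\mathrm{ReLU}(-x)$. The return becomes a ReLU network in $\psi$ with $O(MH)$ inputs and units, and at most $M$ shared unknown parameters. One episode evaluates it exactly.

Compare the trajectories of $\psi$ and $\psi'$, and put $e_h=\max\{\|s_h-s_h'\|,\|\psi-\psi'\|\}$. The state-action pairs at step $h$ differ by at most $(2+L)e_h\le3Le_h$. Hence $e_{h+1}\le3L^2e_h$, and the rewards at step $h$ differ by at most $3L^2e_h$. Since $e_1=\|\psi-\psi'\|$, the return is Lipschitz with constant $G=H(3L^2)^H$.

The return divided by $G$ satisfies Assumption 2.1. Apply Theorem 3.1 to it with slope $\epsilon/G$. Both conditions in the definition of an approximate local maximum scale by $G$. The quantity $\Lambda$ increases by $\log G=O(H\log(3L))$, which gives the bound. ∎

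## D Helper Lemmas

**Fact D.1** (Bézout inequality; Heintz, 1983). *The common zero set in $\mathbb C^W$ of $n$ polynomials of degree at most $q\ge1$ has at most $q^n$ irreducible components.*

**Fact D.2** (Warren, 1968; Goldberg and Jerrum, 1995). *A family of $n\ge1$ real polynomials of degree at most $q\ge1$ in $W$ variables realizes at most $(8eqn)^W$ sign vectors in $\{-,0,+\}^n$.*

**Lemma D.3.** *There are $J=O((d+U+W)^2\rho^{-1}\log(2/\rho))$ points of $B(0,1)$ that meet every set of the form*
$$\{b\in B(0,1):f_\theta(a+\delta b)>t\},\qquad(\theta,a,t)\in\mathbb R^{W+d+1},$$
*whose relative volume exceeds $\rho$.*

*Proof.* Membership of $v$ given points is determined by the signs of $v2^U(U+1)$ polynomials in $(\theta,a,t)$, each of degree at most $U+2$. If the points are shattered, Fact D.2 gives
$$2^v\le\big(8e(U+2)\,v\,2^U(U+1)\big)^{W+d+1}.$$
So the family has VC dimension $v=O((d+U+W)^2)$.

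By the $\varepsilon$-net theorem (Haussler and Welzl, 1987; Blumer et al., 1989), a semialgebraic family of VC dimension at most $v$ admits a set of $O(v\rho^{-1}\log(2/\rho))$ points that meets every member of probability greater than $\rho$. Apply this with the uniform distribution on $B(0,1)$. ∎
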